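# Few Traces or Few Locations: A Lower Bound for Inferring Program Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Manevich and Shoham infer from positive traces an *extension* of an imperative program, that is, a deterministic program that executes the same commands on every valid input. Their bound on the number of traces needed to recover the control flow from $k$-signatures grows as $|\mathsf{Cmd}|^k$. We show that a learner can avoid this growth only by returning enormous programs. For $k\ge2$ and $|\mathsf{Cmd}|\ge 3k+12$, a learner that returns at most $N\ge8$ locations needs characteristic samples of $\Omega(|\mathsf{Cmd}|^k/(k\log N))$ traces. This holds for targets with $3k+9$ locations that belong to their class and are written in their Java-like language. With 17 commands, every learner either needs $2^{\Omega(k)}$ traces or returns a program with $2^{2^{\Omega(k)}}$ locations. The bounds use no complexity assumption. On our programs the trade-off is tight up to logarithmic terms, and it disappears if the sample may include one invalid input.

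**Keywords:** Program Extensions, Traces, Characteristic Samples, Lower Bounds

## 1. Introduction

We study how many example executions are needed to infer an imperative program. Manevich and Shoham (2018) observed that a learner cannot expect examples of invalid inputs. They therefore ask it only for an *extension* of the target, which follows the target on valid inputs and is unconstrained elsewhere. Their algorithm, PETI, recognizes a location by its *$k$-signature*, the set of sequences of $k$ commands that can follow it. For their class $\mathit{SigReg}_k$, they recover the control flow from any sample containing a *control-flow complete* set, whose size they bound by $O(|Q|^2\,|\mathsf{Cmd}|^k)$ traces.[^1]

**Traces and Locations.** The factor $|\mathsf{Cmd}|^k$ may look like an artifact of PETI, which waits until it has seen entire signatures. Indeed, a standard majority vote learns any class of $D$ programs from $O(\log D)$ well-chosen traces. However, the program that carries out the vote may have exponentially many locations in $D$. We prove that this cost is real. For suitable classes of $D$ small programs, any learner that uses $t$ traces and returns $N$ locations satisfies

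$$t\cdot\log_2(2N)\ \ge\ D-1 .$$

**Preconditions and Common Extensions.** Our programs read a linked list, give a one-bit answer, and then traverse the list again to check their precondition. The precondition ensures that almost all programs in the family would have produced the same trace. Each trace therefore says very little about which program produced it, and the small samples of some two programs must be consistent with both. On the union of these samples, the learner has to extend both programs. We show that a common extension must keep a large part of the list's parity information in its control location.

We obtain the following results.

- For $k\ge2$ and $|\mathsf{Cmd}|\ge3k+12$, learners that return at most $N\ge8$ locations need $\Omega(|\mathsf{Cmd}|^k/(k\log N))$ traces on programs in $\mathit{SigReg}_k$ with $3k+9$ locations. With 17 commands, they need exponentially many traces or doubly exponentially many locations (Theorem 11 and Corollary 12). The hard programs share their guards, so the difficulty lies in the control flow.
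- For general strongly deterministic programs with $n$ locations, over one fixed set of guards and commands, every learner needs $n^{\Omega(n)}$ traces or $2^{n^{\Omega(n)}}$ locations (Theorem 13). Both quantities are optimal up to the constants in the exponents.
- On our family, the first trade-off is tight up to a factor $O(\log k)$ and an additive logarithmic term (Section 6). There is no such trade-off for a finite class of programs with a common precondition.

The lower bounds hold even for learners that are not computable. They rely on two features of the setting of Manevich and Shoham: an extension preserves the commands of the target, not just its output, and references admit no address arithmetic.

**Outline.** Section 2 recalls the model. Section 3 constructs the programs. Section 4 bounds the size of their common extensions. Section 5 derives the lower bounds, and Section 6 gives the corresponding upper bounds. Section 7 reviews related work.

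[^1]: This count takes the number of transitions to be $O(|Q|^2)$. Our programs have parallel transitions, $O(k|\mathsf{Cmd}|)$ in all. Our concern is the factor $|\mathsf{Cmd}|^k$.

## 2. Programs, Samples and Problem Statement

In this section, we recall the definitions of Manevich and Shoham (2018) and fix our measure of sample size.

A *program* has a finite set of locations $Q$, distinct initial and final locations $q_0$ and $q_F$, and finitely many transitions $q\xrightarrow{g/c}q'$ with $q\neq q_F$. Here $g$ is a guard, which tests the store, and $c$ is a command, which updates it. A program is *deterministic* if each store enables at most one transition at each location. It is *strongly deterministic* if, in addition, $q$ and $c$ determine $q'$.

A *trace* of $P$ is a pair $(s,\overline c)$ such that $P$, started on the store $s$, executes the commands $\overline c$ and reaches $q_F$. The store $s$ is then *valid* for $P$, and the valid stores form the *precondition* of $P$. A program $H$ *extends* $P$ if $\mathsf{Traces}(P)\subseteq\mathsf{Traces}(H)$.

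**The Jminor Semantics.** All programs are written in Jminor. A store consists of variables and a finite heap of objects with fields. Commands are assignments, allocations and `return`. Expressions are built from variables, constants, field accesses and the operations `+`, `-`, `*`, `/` on unbounded integers. Guards are Boolean combinations of comparisons. As in Java, references can only be assigned, dereferenced and compared for equality. A comparison whose evaluation fails is false.

We use the following *locality* property. The value of a guard with at most $R$ field accesses depends only on the integer variables and on the part of the heap within $R$ pointer steps of the reference variables, up to isomorphism.

**Definition 1 (Signatures and Regularity)** *Pad every trace with copies of a symbol $\mathit{Halt}$. A command sequence $\overline c$* generates *$\overline c\,'$ at $q$ if some trace of $P$ starts with $\overline c\cdot\overline c\,'$ and is at $q$ after $\overline c$. The signature $\mathit{sig}_k(q)$ consists of all sequences of length $k$ generated at $q$ by some $\overline c$.*

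- *$P\in\mathit{Sig}_k$ if $\mathit{sig}_k(q)\subseteq\mathit{sig}_k(q')$ implies $q=q'$.*
- *$P\in\mathit{Reg}_k$ if for every transition $q\xrightarrow{g/c}q'$ there is a $\overline c$ such that $\overline c$ generates all of $\mathit{sig}_k(q)$ at $q$, and $\overline c\cdot c$ generates all of $\mathit{sig}_k(q')$ at $q'$.*

The class $\mathit{SigReg}_k$ contains every strongly deterministic program in $\mathit{Sig}_k\cap\mathit{Reg}_k$. We need nothing else about it.

### 2.1. The Learning Problem

A *learner* is any partial function from finite sets of traces to deterministic programs. Its outputs may use arbitrary Jminor guards and need not be strongly deterministic.

**Definition 2 (Characteristic Sample)** *A finite set $T\subseteq\mathsf{Traces}(P)$ is a* characteristic sample *of $P$ for a learner if the learner returns an extension of $P$ on every finite $E$ with $T\subseteq E\subseteq\mathsf{Traces}(P)$.*

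A learner that identifies an extension of $P$ in the limit has such a sample, by the locking argument of Blum and Blum (1975). Otherwise, we could enumerate $\mathsf{Traces}(P)$ by alternately adding the next trace and passing to a superset on which the learner fails.

We count the traces in a sample and ignore their lengths, which only strengthens a lower bound. Logarithms are to base 2.

## 3. A Family of Programs

In this section, we construct the hard programs. Fix integers $k\ge2$, $\sigma\ge2$ and $\rho\ge1$, and an integer *budget* $B\ge2$.

### 3.1. Locks

Inputs are lists of *tags*, which are represented by distinct integers. There are three kinds:

- the *letters* $\Sigma=\{0,\dots,\sigma-1\}$;
- the *markers* $\mathsf{flip}_z$, $\mathsf{stop}^0_z$ and $\mathsf{stop}^1_z$, for each *index* $0\le z<\rho$;
- the *terminals* $\mathsf{ask}$, $\mathsf{say}_0$ and $\mathsf{say}_1$.

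Let $\Gamma$ be the set of letters and markers, and write $\#$ for $\mathsf{flip}_0$. A *name* is a pair $u=(u_1\cdots u_{k-1},z)$ of a word in $\Sigma^{k-1}$ and an index. Its *code* is $\langle u\rangle=u_1\cdots u_{k-1}\,\mathsf{flip}_z$. The set $U$ of names has size

$$d=\rho\,\sigma^{k-1}.$$

We number the names from $0$ to $d-1$ by $\mathit{num}(u)=\rho\cdot\mathit{val}(u_1\cdots u_{k-1})+z$, where $\mathit{val}$ is the value in base $\sigma$.

Each name has an automaton, a variant of the combination lock of Moore (1956).

**Definition 3 (Lock)** *The* lock *of $u=(u_1\cdots u_{k-1},z)$ is the partial automaton over $\Gamma$ whose states $(b,j)$ consist of a bit $b$ and a position $0\le j\le k-1$. It starts in $(0,0)$, and on reading $\gamma$ it moves as follows:*

$$(b,j)\ \mapsto\ \begin{cases}(b,j+1)&\text{if } j<k-1\text{ and }\gamma=u_{j+1},\\ (1-b,0)&\text{if } j=k-1\text{ and }\gamma=\mathsf{flip}_z,\\ \text{blocked}&\text{if } j=k-1\text{ and }\gamma=\mathsf{stop}^b_z,\\ (b,0)&\text{otherwise.}\end{cases}$$

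In a word $w$, a marker of index $z$ *addresses* the name $(x,z)$ if it is immediately preceded by the $k-1$ letters $x$. A marker addresses at most one name. A marker that addresses a name is *clean* if it is a flip marker and $x$ is not immediately preceded by another letter. Otherwise it is *dirty*. The vector $\mathit{par}(w)\in\mathbb F_2^U$ records, for each name, the parity of the number of clean markers that address it.

**Example 1** *Let $k=3$, $\sigma=2$ and $\rho=1$. The lock of $(01,0)$ flips its bit on $01\#$ and on $101\#$. It does not flip on $001\#$, since the second $0$ resets it. The marker is clean in the first word and dirty in the other two.*

**Lemma 4** *If no dirty marker of $w\in\Gamma^*$ addresses $u$, then the lock of $u$ does not block on $w$ and ends with the bit $\mathit{par}(w)_u$.*

**Proof** The lock is at position $j$ only if the last $j$ symbols were $u_1\cdots u_j$. It can therefore flip or block only at markers that address $u$, and these are all clean. It is at position 0 initially and after every marker, so it flips at every clean marker that addresses $u$. ∎

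### 3.2. From Locks to Programs

A list cell has an integer field `tag`, a reference field `next`, and a reference field $\mathtt f_\gamma$ for each $\gamma\in\Gamma$. The fields $\mathtt f_\gamma$ serve only to give each tag its own command. The reference variables are `p` and `h`. The integer variables are `r`, `len`, `pow`, `vec`, `ones`, `dirty` and `sgn`.

We write $[x=y]$ for the expression `1/(1+(x-y)*(x-y))`, which is 1 if $x=y$ and 0 otherwise. Linear combinations of the expressions $[\mathtt{h.tag}=\gamma]$ and 1 give the following expressions.

- $L$, $F$ and $S$ are 1 if `h.tag` is a letter, a flip marker or a stop marker, respectively, and are 0 otherwise.
- $W$ is $2^a$ if `h.tag` is the letter $a$, is $2^z$ if it is a marker of index $z$, and is 1 otherwise.

We abbreviate $\mathtt{pow}^\rho\cdot W$ by $\mu$, and $x-2\cdot(x/2)$ by $x\bmod 2$.

**Definition 5 (The Program $P_u$)** *The locations of $P_u$ are $q_0$, the states of the lock of $u$, the locations $a_1,\dots,a_k$ and $\ell_1,\dots,\ell_7$, and $q_F$. Its transitions are as follows.*

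1. **Start.** *From $q_0$ to $(0,0)$, with command* `h=p`*. The guard requires that* `pow` *is 1 and that* `len`, `vec`, `ones` *and* `dirty` *are 0.*
2. **Read.** *Each move of the lock on $\gamma$ is a transition with guard* `p.tag==γ && p.fγ==p.next` *and command* `p=p.fγ`*.*
3. **Answer.** *From each $(b,j)$ to $a_1$, for each $y\in\{0,1\}$, with command* `r=y`*. The guard is $\mathtt{p.tag}$* `==` *$\mathsf{say}_y$. For $y=b$ it has the additional disjunct* `p.tag==ask && p.next==null`*.*
4. **Wait.** *The path $a_1\to\dots\to a_k\to\ell_1$, with guard* `true` *and command* `r=r` *throughout.*
5. **Count.** *The path $\ell_1\to\dots\to\ell_7$, with guard* `true` *and these commands in order:*

$$\begin{aligned}
\mathtt{sgn}&=F\cdot[\mathtt{len}=k-1]\cdot\big(1-2\cdot((\mathtt{vec}/\mu)\bmod 2)\big)\\
\mathtt{vec}&=\mathtt{vec}+\mathtt{sgn}\cdot\mu\\
\mathtt{ones}&=\mathtt{ones}+\mathtt{sgn}\\
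\mathtt{dirty}&=\mathtt{dirty}+S\cdot[\mathtt{len}=k-1]+(F+S)\cdot[\mathtt{len}=k]\\
\mathtt{pow}&=1+L\cdot(\mathtt{pow}^\sigma\cdot W-1)\\
\mathtt{len}&=L\cdot(\mathtt{len}+1-[\mathtt{len}=k]).
\end{aligned}$$

6. **Repeat.** *From $\ell_7$ to $\ell_1$, with guard* `!(h.next==null)` *and command* `h=h.next`*.*
7. **Exit.** *From $\ell_7$ to $q_F$, with command* `return r`*. The guard requires* `h.next==null` *and*

$$\mathtt{dirty}+[\mathtt{p.tag}=\mathsf{ask}]\cdot\big(\mathtt{ones}+\mathtt r\cdot(d-2\cdot\mathtt{ones})\big)<B+1. \tag{1}$$

Each $P_u$ is strongly deterministic and has $3k+9$ locations. All $d$ programs use the same guards and the same $\sigma+3\rho+12$ commands. They differ only in their Read transitions.

**The Loop Invariant.** Let $w$ be the sequence of tags that the loop has processed, and let $x$ be its longest suffix consisting of letters. After each iteration:

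- $\mathtt{len}=\min(|x|,k)$ and $\mathtt{pow}=2^{\mathit{val}(x)}$;
- bit number $\mathit{num}(u')$ of `vec` is $\mathit{par}(w)_{u'}$ for every name $u'$, and `ones` is the number of ones in $\mathit{par}(w)$;
- `dirty` is the number of dirty markers in $w$.

This follows by induction. The product $F\cdot[\mathtt{len}=k-1]$ is 1 exactly at a clean marker. If that marker addresses $u'$, then $\mu=2^{\mathit{num}(u')}$, so the first three commands toggle the corresponding bit and update its count. The fourth command adds 1 exactly at a dirty marker. Since $\mu\ge1$, no command fails.

The term in parentheses in (1) is thus the Hamming distance between $\mathit{par}(w)$ and the vector whose entries all equal `r`.

### 3.3. Signatures and Regularity

**Lemma 6** *Every $P_u$ belongs to $\mathit{Sig}_k\cap\mathit{Reg}_k$, and hence to $\mathit{SigReg}_k$.*

**Proof** Let $\mathit{Paths}_i(q)$ be the set of command sequences of length $i$ along paths from $q$, ignoring guards and padding with $\mathit{Halt}$ at $q_F$. We first give, for each $q\ne q_F$, a single prefix $\overline c_q$ that generates all of $\mathit{Paths}_{k+1}(q)$ at $q$. The inputs below satisfy the Start guard, and all their fields $\mathtt f_\gamma$ equal `next`.

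*Case 1: $q$ is $q_0$ or a lock state.* For $q_0$, let $w$ and $\overline c_q$ be empty. For $q=(b,j)$, let $w=\langle u\rangle^b u_1\cdots u_j$, and let $\overline c_q$ be `h=p` followed by the commands that read $w$.

A path of length $k+1$ from $q$ reads a word $w'$ with $|w'|\le k+1$. It may then execute `r=y` and at most $k$ Wait commands. Run $P_u$ on the list $w\,w'\,\mathsf{say}_y$, where $y$ is arbitrary if the path does not answer. This run follows $\overline c_q$ and then the path. The word $w$ has no dirty marker, and markers that address names are at least $k$ positions apart. The list therefore has at most $2\le B$ dirty markers, and the run terminates.

*Case 2: $q$ is some $a_i$ or $\ell_i$.* Let $\overline c_q$ be `h=p`, `r=0`, and the commands on the shortest path from $a_1$ to $q$. On a list of $m\ge1$ cells tagged $\mathsf{say}_0$, the program follows $\overline c_q$, runs the loop exactly $m$ times in total, and terminates. Varying $m$ realizes every path from $q$.

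Every location other than $q_F$ has an outgoing transition, so $\mathit{sig}_k(q)=\mathit{Paths}_k(q)$ for all $q$. By strong determinism, $\overline c_q$ witnesses regularity for every transition leaving $q$. Hence $P_u\in\mathit{Reg}_k$.

We now compare signatures, all of which are nonempty. Each of $q_0,\ell_1,\dots,\ell_7,q_F$ has first symbols that no other location has. Every sequence in $\mathit{sig}_k(a_i)$ starts with exactly $k-i+1$ copies of `r=r`, and no sequence of a lock state starts with `r=r`. Two locations therefore have disjoint signatures unless both are lock states.

Let $(b,j)\ne(b',j')$, and consider the word $u_{j+1}\cdots u_{k-1}\,\mathsf{stop}^b_z\,\#^j$ of length $k$. The lock blocks on it from $(b,j)$. From $(b',j')$, the first $k-1-j$ symbols leave the bit unchanged. They lead to position $j'+k-1-j$ if there is no reset, and to a position below $k-1$ otherwise. So they do not lead to $(b,k-1)$, and the lock does not block. Thus $\mathit{sig}_k((b',j'))\not\subseteq\mathit{sig}_k((b,j))$, and $P_u\in\mathit{Sig}_k$. ∎

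The traces used in this proof have $O(k)$ commands each. In the terminology of Manevich and Shoham, they form a control-flow complete set. Long traces are thus not needed to expose the control flow of $P_u$.

## 4. Common Extensions

In this section, we show that extending two of the programs at once requires exponentially many locations in $B$. We first isolate the properties that the proof uses.

### 4.1. Voting Families

Suppose that we are given a tag $\#$ and a code $\langle u\rangle$ for each element $u$ of a finite set $U$. A *query* $w$ is a concatenation of codes and copies of $\#$, and $\mathit{par}(w)_u$ is the parity of the number of times $\langle u\rangle$ is used in it. For the codes of Section 3 this agrees with the earlier definition, and queries have no dirty markers.

In the store $s(w)$, the variable `p` points to an acyclic list with tags $w\cdot\mathsf{ask}$. All reference fields of a cell point to its successor, or are null in the last cell. All other variables have fixed values, with references null. For the programs of Section 3, `pow` is 1 and the other integers are 0.

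**Definition 7 (Voting Family)** *Deterministic programs $(P_u)_{u\in U}$ form a* $B$-voting family *if the following hold.*

- **(V1)** *Every trace of a member is a trace of all but at most $B$ members.*
- **(V2)** *On $s(w)$, for a query $w$, the program $P_u$ first executes* `h=p`*. It then moves* `p` *to the last cell, one cell per command, changing nothing else. Next it executes* `r=y` *with $y=\mathit{par}(w)_u$. It goes on to terminate exactly when at most $B$ entries of $\mathit{par}(w)$ differ from $y$.*

**Lemma 8** *The programs of Definition 5 form a $B$-voting family.*

**Proof** Property (V2) follows from Lemma 4, the loop invariant and (1).

For (V1), take a trace of $P_u$ that reads $w\in\Gamma^*$ and answers $y$. Call a name $u'$ *exceptional* if a dirty marker of $w$ addresses it, or if the terminal is $\mathsf{ask}$ and $\mathit{par}(w)_{u'}\ne y$.

The loop processes a list that begins with $w$. If the terminal is $\mathsf{ask}$, that list is exactly $w\cdot\mathsf{ask}$. By (1), at most $B$ names are exceptional.

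If $u'$ is not exceptional, Lemma 4 shows that $P_{u'}$ also reads $w$ and answers $y$ on this input. It reaches $a_1$ with the same store as $P_u$, and from there the two programs coincide. ∎

### 4.2. The Size of a Common Extension

**Theorem 9** *Let $B\ge1$. A deterministic program that extends two different members of a $B$-voting family has at least $2^{2B+1}$ locations.*

Step 2 of the proof is the argument that Ganguly (2008) and Li et al. (2014) use to turn streaming algorithms into linear sketches.

**Proof** Let $H$ extend $P_u$ and $P_{u'}$, where $u\neq u'$. Let $R$ bound the number of field accesses in a guard of $H$, and put $\mathit{pad}=\#^{R+1}$. For a sequence of names $\alpha=x_1\cdots x_m$, define

$$w_\alpha=\mathit{pad}\cdot(\mathit{pad}\,\langle x_1\rangle)\cdots(\mathit{pad}\,\langle x_m\rangle),\qquad s_\alpha=s(w_\alpha\cdot\mathit{pad}),\qquad \mathit{par}(\alpha)=\mathit{par}(w_\alpha).$$

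We write $\mathbf 1_X$ for the indicator vector of $X\subseteq U$.

*Step 1: $H$ acts as a finite automaton over $U$.* Since $\mathit{par}(\alpha\alpha)=0$, the store $s_{\alpha\alpha}$ is valid for $P_u$. On this store $H$ must execute `h=p` and then move `p` across $w_\alpha$, changing nothing else. Let $q(\alpha)$ be the location that it reaches. Until then, its guards see only cells of the prefix $w_\alpha\cdot\mathit{pad}$. By locality, $H$ does the same on every store $s_{\alpha\beta}$.

Suppose that $q(\alpha)=q(\beta)$. While `p` crosses a further block $\mathit{pad}\,\langle x\rangle$, the guards see from `p` only cells of $\mathit{pad}\,\langle x\rangle\,\mathit{pad}$. From `h` they see only the first $\mathit{pad}$, which lies behind `p`. Neither view depends on whether $\alpha$ or $\beta$ came before, so $q(\alpha x)=q(\beta x)$. Hence $\Delta(q(\alpha),x)=q(\alpha x)$ defines a complete deterministic automaton over $U$ whose states are locations of $H$.

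The same reasoning applies to the final cells $\mathit{pad}\cdot\mathsf{ask}$. If $q(\alpha)=q(\beta)$, and each of $s_\alpha$ and $s_\beta$ is valid for $P_u$ or $P_{u'}$, then $H$ gives the same answer on both.

Call $X\subseteq U$ *tolerable* if $|X|\le B$ and $\{u,u'\}\not\subseteq X$. If $\mathit{par}(\alpha)=\mathbf 1_X$ for a tolerable $X$, then by (V2) one of $P_u,P_{u'}$ terminates on $s_\alpha$ with answer 0. If $\mathit{par}(\beta)=\mathbf 1_U+\mathbf 1_Y$ for a tolerable $Y$, then one of them terminates on $s_\beta$ with answer 1. Therefore, for tolerable $X$ and $Y$,

$$\mathit{par}(\alpha)=\mathbf 1_X\ \text{ and }\ \mathit{par}(\beta)=\mathbf 1_U+\mathbf 1_Y\quad\Longrightarrow\quad q(\alpha)\ne q(\beta). \tag{2}$$

*Step 2: the cycles form a subspace.* Choose $q=q(\alpha_0)$ in a strongly connected component of $\Delta$ that no transition leaves. Let

$$G=\{\mathit{par}(\lambda)\mid \lambda\in U^*,\ \Delta(q,\lambda)=q\}.$$

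This set contains 0 and is closed under addition, so it is a subspace of $\mathbb F_2^U$.

For each state $q'$ of the component, fix a word $\eta_{q'}$ leading from $q'$ to $q$. If $\Delta(q,\alpha)=q'$, then $\mathit{par}(\alpha)\in\mathit{par}(\eta_{q'})+G$. Every vector equals $\mathit{par}(\alpha)$ for some $\alpha$, so these cosets cover $\mathbb F_2^U$. Thus $H$ has at least $2^{\operatorname{codim}G}$ locations.

*Step 3: the subspace has large codimension.* Suppose that $\operatorname{codim}G\le2B$. By Gaussian elimination, $G$ projects onto all vectors over some $\dim G$ coordinates. It therefore contains a vector with at most $2B$ zeros. That is, some $\lambda$ with $\Delta(q,\lambda)=q$ satisfies $\mathit{par}(\lambda)=\mathbf 1_U+\mathbf 1_Z$ with $|Z|\le2B$.

Split $Z$ into disjoint sets $X$ and $Y$ of size at most $B$, separating $u$ from $u'$ if both are in $Z$. Both sets are tolerable. Choose $\alpha_1$ with $\mathit{par}(\alpha_0\alpha_1)=\mathbf 1_X$. Then

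$$\mathit{par}(\alpha_0\lambda\alpha_1)=\mathbf 1_U+\mathbf 1_Y\qquad\text{and}\qquad q(\alpha_0\lambda\alpha_1)=q(\alpha_0\alpha_1),$$

which contradicts (2). Hence $\operatorname{codim}G\ge2B+1$. ∎

## 5. Lower Bounds for Control-flow Inference

In this section, we combine Theorem 9 with a count of pairs, of the kind used by Kirkpatrick et al. (2019) for non-clashing teaching.

**Lemma 10** *Let $B\ge 1$ and fix a learner. Suppose that more than $1+2tB$ members of a $B$-voting family are assigned characteristic samples of at most $t$ traces each. Then the union of some two of these samples is a set of traces of a member, on which the learner returns at least $2^{2B+1}$ locations.*

**Proof** Let $I$ be the set of these members' names, and let $T_u$ be the sample of $P_u$. Say that $u$ *excludes* $u'$ if $T_u\not\subseteq\mathsf{Traces}(P_{u'})$. By (V1), each name excludes at most $tB$ others. Since $\binom{|I|}{2}>|I|\,tB$, there are two names $u,u'\in I$ neither of which excludes the other.

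The set $T_u\cup T_{u'}$ then consists of traces of both programs and contains both characteristic samples. On this set the learner returns a common extension, and Theorem 9 applies. ∎

### 5.1. k-Signature Programs

**Theorem 11** *Let $k\ge2$, $\sigma\ge2$, $\rho\ge1$ and $N\ge8$. There is a family of $d=\rho\sigma^{k-1}$ programs in $\mathit{SigReg}_k$, each with $3k+9$ locations, over the same guards and the same $\sigma+3\rho+12$ commands, for which the following holds for every learner and every $t\ge0$.*

*If more than $1+t\log(2N)$ members are assigned characteristic samples of at most $t$ traces, then the union of some two of these samples is a set of traces of a member, on which the learner returns more than $N$ locations.*

*In particular, if the learner returns at most $N$ locations on the traces of members, and every member has a characteristic sample of at most $t$ traces, then*

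$$t\cdot\log(2N)\ \ge\ d-1 .$$

**Proof** Let $B\ge2$ be least with $2^{2B+1}>N$. Then $2^{2B-1}\le N$, by minimality if $B>2$ and because $N\ge8$ if $B=2$. So $2B\le\log(2N)$. Take the programs of Definition 5 with this budget, and apply Lemmas 6, 8 and 10. ∎

**Corollary 12**

1. *Let $k\ge2$, $C\ge3k+12$ and $N\ge8$. Consider the programs in $\mathit{SigReg}_k$ with $3k+9$ locations and $C$ commands. If a learner returns at most $N$ locations on their traces, then for one of them every characteristic sample has $\Omega(C^k/(k\log N))$ traces. The implied constant is absolute.*
2. *For every $k\ge4$ and every learner, some program in $\mathit{SigReg}_k$ with $3k+9$ locations and 17 commands either has no characteristic sample of at most $2^{k/2-3}$ traces, or has a set of at most $2^{k/2-2}$ traces on which the learner returns more than $2^{2^{k/2}}$ locations.*
3. *No algorithm that runs in time $2^{\mathrm{poly}(m)}$ on inputs of length $m$ has, for all targets in $\bigcup_k\mathit{SigReg}_k$, characteristic samples of total length polynomial in the length of the target.*

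**Proof** For part 1, take $\rho=\lfloor(C-12)/(3k)\rfloor$ and $\sigma=C-12-3\rho$. Then $\rho\ge(C-12)/(6k)$ and $\sigma\ge(C-12)(1-1/k)\ge3$. We also have $(1-1/k)^{k-1}\ge1/e$ and $(C/(C-12))^k\le(1+4/k)^k\le e^4$. Hence $d\ge C^k/(6e^5k)$, and $d-1\ge d/2$.

For part 2, take $\sigma=2$, $\rho=1$, $N=2^{2^{k/2}}$ and $t=2^{k/2-3}$. Then $1+t\log(2N)\le1+2^{k-2}<2^{k-1}=d$.

For part 3, the programs used in part 2 have length polynomial in $k$, since $d$ and $B$ have $O(k)$ bits. Suppose that their samples have polynomial total length. For large $k$ each has at most $2^{k/2-3}$ traces. By Theorem 11, the algorithm returns more than $2^{2^{k/2}}$ locations on the union of two of them. It cannot do so in time $2^{\mathrm{poly}(k)}$. ∎

### 5.2. General Programs

Without the signature conditions, more names fit into $n$ locations, and the guards need not depend on $n$.

**Theorem 13** *There are finite sets of Jminor guards and commands, and a constant $\varepsilon>0$, such that the following holds for all large $n$ and every learner. Some strongly deterministic program over these sets, with at most $n$ locations, either has no characteristic sample of at most $n^{\varepsilon n}$ traces, or has a set of at most $2n^{\varepsilon n}$ traces on which the learner returns at least $2^{n^{\varepsilon n}}$ locations.*

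**Proof** Let $M=2^a\ge2$. The names are the $M^M$ functions $\varphi:\{0,1\}^a\to\{0,1\}^a$, and the budget is $B=M^{M/2}$. The tags are $0$, $1$, $\#$ and $\mathsf{ask}$. If $x_1,\dots,x_M$ lists $\{0,1\}^a$ in lexicographic order, the code of $\varphi$ is

$$\langle\varphi\rangle=x_1\,\varphi(x_1)\cdots x_M\,\varphi(x_M)\,\# .$$

The lock of $\varphi$ holds a bit, initially 0, and a position, initially $\mathit{idle}$. The other positions are $\mathit{fail}$, $\mathit{key}(x)$ for binary words with $|x|<a$, and $\mathit{expect}(y)$ for binary words with $1\le|y|\le a$. This gives $6M-2$ states. We identify $\mathit{expect}(\epsilon)$ with $\mathit{key}(\epsilon)$. On a symbol $i\in\{0,1\}$ the position changes as follows.

- From $\mathit{key}(x)$ it goes to $\mathit{key}(xi)$ if $|xi|<a$, and to $\mathit{expect}(\varphi(xi))$ otherwise. From $\mathit{idle}$ it moves as from $\mathit{key}(\epsilon)$.
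- From $\mathit{expect}(y)$ it goes to $\mathit{expect}(y')$ if $y=iy'$, and to $\mathit{fail}$ otherwise.
- From $\mathit{fail}$ it goes to $\mathit{fail}$.

The symbol $\#$ leads to $\mathit{idle}$, and flips the bit exactly when it is read at $\mathit{key}(\epsilon)$. On a query, the lock therefore flips exactly at the end of each use of $\langle\varphi\rangle$.

The program $P_\varphi$ executes `h=p` and runs the lock with Read transitions as in Definition 5. At a last cell tagged $\mathsf{ask}$, it assigns its bit to `r`. It then sets a counter to $M$ by a chain of increments and enters a checker.

The checker reads the counter, `r`, and the list at `h`. It terminates exactly when the list is $w\cdot\mathsf{ask}$ for a query $w$ such that at most $M^{M/2}$ entries of $\mathit{par}(w)$ differ from `r`. This condition is decidable, and Jminor has loops and unbounded integers. So a single checker works for all $M$ and $\varphi$. We make it strongly deterministic by starting each branch with its own dummy command.

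The programs $P_\varphi$ use fixed guards and commands and have $7M+O(1)$ locations. They satisfy (V2) by construction. A trace of one of them that reads $w$ and answers $y$ is also a trace of every $P_\psi$ with $\mathit{par}(w)_\psi=y$, so (V1) holds as well.

Take the largest $M$ for which the programs have at most $n$ locations. For large $n$ we have $M\ge n/15$, so $t=n^{n/31}$ is at most $B/3$. The family has $B^2>1+2tB$ members, and Lemma 10 gives the claim with $\varepsilon=1/31$. ∎

## 6. Tightness

In this section, we check the lower bounds against standard techniques. The learner below is the halving algorithm (Barzdin and Freivalds, 1972; Littlestone, 1988) with a committee of bounded size. Its samples come from the simulation of Goldman and Mathias (1996).

**Proposition 14** *Consider $D$ deterministic programs with at most $n$ locations each, and an integer $1\le g\le D$. Some computable learner returns at most $n^g$ locations and has, for each of the programs, a characteristic sample of at most $2D/g+\log g$ traces.*

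**Proof** For a nonempty set $K$ of programs, define $\mathit{Maj}(K)$ as follows. A location records, for each member of $K$, either a non-final location or the fact that the member has been dropped. Each remaining member with an enabled transition proposes its command, together with whether the transition is final. If more than $|K|/2$ members make the same proposal, $\mathit{Maj}(K)$ follows it and drops the others. Otherwise it blocks.

The guards are Boolean combinations of the members' guards, and the program is deterministic. It has at most $n^{|K|}$ locations, since the unused tuple in which everyone is dropped can serve as the final location. Its traces are exactly those that belong to more than half of $K$.

Fix an order of the programs and an effective enumeration of all possible traces. Given $E$, the learner starts with the set $V$ of all $D$ programs and repeats the following round. Let $K$ be the first $\min(g,|V|)$ members of $V$. If $E\subseteq\mathsf{Traces}(\mathit{Maj}(K))$, it returns $\mathit{Maj}(K)$. Otherwise, it takes the first trace of $E$ outside $\mathsf{Traces}(\mathit{Maj}(K))$ and removes from $V$ all programs that lack this trace.

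The target $P$ is never removed, and each unsuccessful round removes at least half of $K$. There are therefore at most $2D/g$ such rounds with $|V|\ge g$, and at most $\log g$ afterwards.

Let $T$ be the set of traces selected when this procedure is applied to all of $\mathsf{Traces}(P)$. That run ends with an extension of $P$. For $T\subseteq E\subseteq\mathsf{Traces}(P)$, induction on the rounds shows that the run on $E$ is identical. ∎

For the family of Theorem 11 and $N\ge3k+9$, take $g=\min(d,\lfloor\log N/\log(3k+9)\rfloor)$. The least sample size $t$ achievable with $N$ locations then satisfies

$$\frac{d-1}{\log(2N)}\ \le\ t\ \le\ O\!\left(\frac{d\log k}{\log N}+\log d\right).$$

The class in Theorem 13 has $D=n^{O(n)}$ programs. Taking $g=1$ gives $n^{O(n)}$ traces and $n$ locations. Taking $g=D$ gives $O(n\log n)$ traces and $2^{n^{O(n)}}$ locations. So neither alternative in that theorem can be improved beyond the constant $\varepsilon$.

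**The Role of Preconditions.** The trade-off requires the programs to have different preconditions.

**Proposition 15** *If $D$ deterministic programs have the same precondition, then some learner returns only these programs and has, for each of them, a characteristic sample of at most $2+\log D$ traces.*

**Proof** Use Proposition 14 with $g=D$. The valid inputs of $\mathit{Maj}(K)$ lie in the common precondition. If $\mathit{Maj}(K)$ extends $P$, then by determinism it has exactly the traces of $P$. Replace each of the finitely many programs $\mathit{Maj}(K)$ by a member with the same traces if there is one, and by an arbitrary member otherwise. ∎

Two further observations about the programs of Definition 5 locate the source of the difficulty. First, the input with tags $u_1\cdots u_{k-1}\,\mathsf{stop}^0_z\,\mathsf{say}_0$ is invalid for $P_u$ and valid for every other member. A single negative example thus identifies the target. Second, when $d>2B$, property (V1) shows that the majority of any $2B+1$ members extends the whole family. A learner with unrestricted outputs then needs no traces at all.

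## 7. Related Work

In this section, we compare our results with the closest work in four areas.

**Inference from Traces.** The model, the class $\mathit{SigReg}_k$ and the bound on control-flow complete sets are due to Manevich and Shoham (2018). They note that traces may have to be long, but give no lower bound on their number. Oncina and Varó (1996) identify partial subsequential functions with the help of negative examples or a description of the domain. Our results quantify what it can cost to do without both, in the case of programs.

**Characteristic Samples.** Deterministic finite automata have polynomial characteristic samples (Gold, 1978), whereas de la Higuera (1997) rules them out for richer representations such as context-free grammars. Papazov and Flammarion (2025) rule them out for learning from observed computations under restricted input sources. These negative results concern the total length of a sample. Ours concerns the number of traces, whatever their length, and holds for targets that never disagree on a common valid input. Fisman et al. (2023) give a negative result for symbolic automata over the propositional algebra, where the predicates cause the difficulty. In our family the guards may be given to the learner.

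**Teaching and Queries.** The condition that no two concepts are consistent with each other's samples goes back to Kuzmin and Warmuth (2007). Kirkpatrick et al. (2019) show that it characterizes collusion-free teaching, and Lemma 10 uses their way of counting pairs. In exact learning, a violation of this condition is fatal. A learner of extensions can survive it, and Theorem 9 measures the price. Property (V1) is in the spirit of the approximate fingerprints of Angluin (1990), which give lower bounds for equivalence queries. Fingerprints alone do not bound characteristic samples, since deterministic finite automata have both fingerprints and polynomial samples.

**Streaming.** The passage from a terminal component of an automaton to a subgroup is taken from Ganguly (2008) and Li et al. (2014). It applies here because a Jminor guard sees only a bounded part of the heap, and because an extension may not add commands that record what it has seen.

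## References

D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5(2):121–150, 1990.

J. Barzdin and R. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13:1224–1228, 1972.

L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28(2):125–155, 1975.

C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27(2):125–138, 1997.

D. Fisman, H. Frenkel, and S. Zilles. Inferring symbolic automata. *Logical Methods in Computer Science*, 19(2), 2023.

S. Ganguly. Lower bounds on frequency estimation of data streams. In *CSR*, 2008.

E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37(3):302–320, 1978.

S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52(2):255–267, 1996.

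D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In *ALT*, 2019. Extended version: arXiv:1903.04012.

D. Kuzmin and M. K. Warmuth. Unlabeled compression schemes for maximum classes. *Journal of Machine Learning Research*, 8:2047–2081, 2007.

Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

R. Manevich and S. Shoham. Inferring program extensions from traces. In *ICGI*, PMLR 93, pages 139–154, 2018.

E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.

J. Oncina and M. A. Varó. Using domain information during the learning of a subsequential transducer. In *ICGI*, 1996.

H. Papazov and N. Flammarion. Learning algorithms in the limit. In *COLT*, 2025. arXiv:2506.15543.
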